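# Multi-Row Closures of Mixed-Integer Sets Need Not Be Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-row relaxation of a mixed-integer set aggregates its equations into $k$ equations, and the $k$-row closure is defined by all cuts from all such relaxations. Dash, Günlük and Molinaro showed that the 2-row closure can differ from the cross closure. The cross closure has since been proved to be a polyhedron. We show that the 2-row closure need not be one, even for a rational set with three equations and two integer variables. More generally, for $m,k\ge2$, the $k$-row closure is a polyhedron for all rational sets with $m$ integer variables if and only if $k\ge 2^m-1$.

We also show how complicated these closures can be. With two integer variables, every algebraic number in $(0,1)$ occurs as a ratio of facet coefficients of some 2-row closure. With three integer variables, the 4-row closure need not have a semidefinite extended formulation. When $k$ is part of the input, deciding whether an inequality is valid for the $k$-row closure is hard for the existential theory of the reals.

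## 1 Introduction

Many cutting planes for mixed-integer programs are derived by combining the constraints into a few rows and then using integrality in the smaller system. Split cuts can be derived from one row. Cuts from two or more rows have been studied intensively since the work of Andersen, Louveaux, Weismantel and Wolsey [ALWW07]. We use the model of Dash, Günlük and Molinaro [DGM12], in which a mixed-integer set is given by rational equations in free integer variables and nonnegative continuous variables. Its *$k$-row closure* $kR(P)$ consists of the points of the linear relaxation $P$ that satisfy all cuts from all aggregations into $k$ equations.

Dash, Dey and Günlük [DDG12] proved that cross cuts and crooked cross cuts come from three rows, and asked whether two suffice. A positive answer would have identified the 2-row closure with the crooked cross closure. Theorem 1.4 of [DGM12] gives a negative answer. One could still hope to identify the 2-row closure with some other disjunctive closure, or at least to generate it from finitely many rational aggregations.

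The known structural results encourage this hope. For a rational polyhedron, the split closure [CKS90], the cross closure [DGMR16], the $t$-branch split closure [DGMR17] and the lattice closures, including the crooked cross closure [DGMR20], are all polyhedra. So are the triangle and quadrilateral closures of a two-row continuous group relaxation [BHK14, DGMR16]. The closest results concern the $k$-aggregation closures of pure integer packing and covering sets [BDDMP18], which are polyhedra for every $k$ [PPP19, Zhu19]. We know of no earlier result that decides the question for $kR(P)$. The examples in this paper show that no such improvement of [DGM12] is possible.

**Polyhedrality.** Our first example has the fewest equations possible, because a set with $k$ equations is its own $k$-row relaxation.

**Theorem 1.1.** *For every $k\ge2$ there is a rational mixed-integer set with $k+1$ equations, $k$ integer variables and $2k+4$ continuous variables whose $k$-row closure is not a polyhedron.*

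For $k=2$ the set consists of the points $(x,y)\in\mathbb Z^2\times\mathbb R^8_+$ with
$$
\begin{aligned}
4x_1+2x_2-3&=-y_1+y_5+y_7,\\
4x_1-2x_2-1&=-y_2+y_6+y_8,\\
12x_2-6&=y_3-y_4+y_5+y_6-y_7-y_8 .
\end{aligned}
$$
For $m,k\ge 2$, we determine exactly when such examples exist.

**Theorem 1.2.** *Let $m,k\ge2$. The $k$-row closure is a polyhedron for every rational mixed-integer set with $m$ integer variables if and only if $k\ge2^m-1$.*

The "if" part is a routine consequence of Doignon's theorem: in that range the closure is the mixed-integer hull.

**Two rows.** If more equations are allowed, the 2-row closure can be locally a cone of nonnegative polynomials of any degree.

**Theorem 1.3.** *Let $N\ge1$, and let $F$ be a finite set of univariate rational polynomials of degree at most $N$, each without multiple roots. Suppose that $S=\{\kappa\in[0,1]: f(\kappa)\ge0 \text{ for all } f\in F\}$ is nonempty. Then there are a rational mixed-integer set with two integer variables, a rational point $z^*\in P$, and a rational affine map $z\mapsto\pi_z$ from $\operatorname{aff}(P)$ onto the polynomials of degree at most $N$, with $\pi_{z^*}=0$, such that for all $z\in\operatorname{aff}(P)$ near $z^*$,*
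$$z\in 2R(P)\iff \pi_z\ge0\text{ on }S .$$

**Corollary 1.4.** *For every algebraic number $\theta\in(0,1)$ there is a rational mixed-integer set with two integer variables whose 2-row closure has a facet with two coefficients in ratio $\theta$, when written in a suitable set of nonbasic variables.*

**More rows.** The $k$-row closures can also encode arbitrary rank constraints over a polytope. Here the *normal cone* at $z^*$ is the cone of valid inequalities that are tight at $z^*$.

**Theorem 1.5.** *Let $\mathcal X$ be a rational polytope of $p\times q$ matrices. Let $m,\tau$ be integers with $2^{m-1}>p$ and $0\le\tau\le2^m-m-1-p$. There are a rational mixed-integer set with $m$ integer variables and bounded linear relaxation $P$, a point $z^*$, and an injective linear map $\Phi$ such that, for every integer $\rho\ge0$, the normal cone of the $(m+\tau+\rho)$-row closure at $z^*$ is*
$$\operatorname{cone}\{\Phi(1,X): X\in\mathcal X,\ \operatorname{rank}X\le\rho\}.$$
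*The construction takes time polynomial in $2^m$ and the size of an inequality description of $\mathcal X$.*

A *spectrahedral shadow* is a projection of the solution set of a linear matrix inequality. We write $\exists\mathbb R$ for the class of problems that reduce in polynomial time to the real solvability of polynomial systems.

**Corollary 1.6.** *There is a rational mixed-integer set with three integer variables and bounded linear relaxation whose 4-row closure is not a spectrahedral shadow.*

**Corollary 1.7.** *Given $P$, $k$ and a rational inequality, it is $\exists\mathbb R$-hard to decide whether the inequality is valid for $kR(P)$. This holds even if $P$ is bounded, the number $m$ of integer variables is logarithmic in the input size, $k=m+2$, and the inequality is an $m$-branch split cut from the splits $0<x_i<1$.*

In these instances, polynomially many linear programs verify that the inequality is a valid cut. The hard part is deciding whether $k$ rows imply it.

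**Organization of the paper.** Section 2 contains definitions. Section 3 proves our main tool, which describes all $k$-row cuts that are tight at a suitable point. Sections 4, 5 and 6 apply it to three constructions, and Section 7 completes the proof of Theorem 1.2.

## 2 Preliminaries

### 2.1 Relaxations and Closures

Let $A,G,b$ be rational with $r$ rows, and put $d(x)=b-Ax$. We consider
$$P=\{(x,y)\in\mathbb R^m\times\mathbb R^n: Gy=d(x),\ y\ge0\},\qquad P^I=P\cap(\mathbb Z^m\times\mathbb R^n).$$
A matrix $M\in\mathbb R^{k\times r}$ defines the $k$-row relaxation
$$P^I(M)=\{(x,y)\in\mathbb Z^m\times\mathbb R^n: MGy=Md(x),\ y\ge0\}.$$
A *$k$-row cut* is a linear inequality valid for some $P^I(M)$. The closure $kR(P)$ is the set of points of $P$ that satisfy all $k$-row cuts. It is closed and convex, and it contains $P^I$.

### 2.2 Cuts from Few Rows

Multipliers $\lambda\in\mathbb R^r$ are row vectors. The *dimension* of a family of multipliers is the dimension of its affine hull. The next lemma aggregates by differences of multipliers, an idea used for cross cuts in [DDG12].

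**Lemma 2.1.** *Let $\Lambda\subseteq\mathbb R^r$ have dimension at most $k$, with $\lambda G\le c$ for all $\lambda\in\Lambda$. Suppose that for each $x\in\mathbb Z^m$ some $\lambda\in\Lambda$ satisfies $\alpha x+\lambda d(x)\ge\beta$. Then $\alpha x+cy\ge\beta$ is valid for $kR(P)$.*

*Proof.* Fix $\lambda^0\in\Lambda$ and choose $M\in\mathbb R^{k\times r}$ whose row space contains $\Lambda-\lambda^0$. Let $(x,y)\in P^I(M)$, and let $\lambda$ be a multiplier for $x$ as in the hypothesis. Then
$$\alpha x+cy-\lambda^0(Gy-d(x))=\alpha x+cy-\lambda(Gy-d(x))\ge\alpha x+\lambda d(x)\ge\beta .$$
This gives a $k$-row cut that agrees on $P$ with the stated inequality. □

### 2.3 Notation

We write $g_j$ for the $j$th column of $G$, $e_i$ for unit vectors, and $H=\{0,1\}^m$. The symbol $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. The operator $\operatorname{cone}$ takes finite nonnegative combinations, with $\operatorname{cone}\emptyset=\{0\}$.

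Let $\mathcal A$ be the space of affine functions on $\operatorname{aff}(P)$. We identify the inequality $\alpha x+cy\ge\beta$ with $\alpha x+cy-\beta\in\mathcal A$. Each finite-dimensional space carries a fixed norm. Constants in $O(\cdot)$ estimates of distances depend only on the instance.

## 3 Normal Cone Lemma

The Height Lemma of [DGM12] controls infinitely many relaxations by finding one point that survives all of them. We need an exact description of part of the closure. To get one, we work at a point of $\operatorname{conv}(P^I)$, where complementary slackness restricts the multipliers of every tight cut.

Call $P$ *anchored* at rational points $(h,y^h)\in P$, $h\in H$, if:

1. for each $j$, the set $H_j=\{h\in H: y^h_j>0\}$ is nonempty;
2. $G$ has full row rank, and for each $h\in H$ there is $\hat y^h>0$ with $G\hat y^h=d(h)$.

Condition 2 holds whenever the columns of $G$ positively span $\mathbb R^r$. We say that column $j$ is *active* at $h$ if $h\in H_j$. For an anchored set, $\operatorname{aff}(P)=\{(x,y):Gy=d(x)\}$, and we define
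$$z^*=2^{-m}\sum_{h\in H}(h,y^h),\qquad \mathcal N_k=\{\varphi\in\mathcal A:\ \varphi\ge0\text{ on }kR(P),\ \varphi(z^*)=0\}.$$
If $kR(P)$ is a polyhedron, then the normal cone $\mathcal N_k$ is polyhedral.

As in disjunctive programming [Bal98], we use one multiplier for each $h$. A family $\lambda=(\lambda^h)_{h\in H}$ is *tight* if:

- **(T1)** for every $j$, each $h\in H_j$ attains $c_j:=\max_{h'\in H}\lambda^{h'}g_j$;
- **(T2)** there is an affine function $\ell$ on $\mathbb R^m$ with $\lambda^hd(h)=\ell(h)$ for all $h\in H$.

The *cut* of a tight family is $\varphi_\lambda(x,y)=cy-\ell(x)$. Condition (T1) gives $cy^h=\lambda^hGy^h=\lambda^hd(h)$. Hence $\varphi_\lambda$ vanishes at every $(h,y^h)$, and it depends linearly on $c$. Translating all $\lambda^h$ by one vector preserves tightness, dimension and $\varphi_\lambda\in\mathcal A$.

**Lemma 3.1.** *If $\lambda$ is tight, then $\varphi_\lambda\ge0$ is an $m$-branch split cut from the splits $0<x_i<1$. If $\lambda$ also has dimension at most $k$, then $\varphi_\lambda\in\mathcal N_k$.*

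*Proof.* For $h,h'\in H$ we have $\lambda^hd(h')=\lambda^hGy^{h'}\le cy^{h'}=\ell(h')$. So the affine function $\lambda^hd(x)-\ell(x)$ is zero at $h$ and nonpositive at the neighbours of $h$ in the cube. It is therefore nonnegative on the orthant
$$\{x:\ x_i\le0\text{ if }h_i=0,\quad x_i\ge1\text{ if }h_i=1\}.$$
On $P$ we have $cy\ge\lambda^hd(x)$, which proves the first claim. The orthants cover $\mathbb Z^m$, so Lemma 2.1 gives the second. □

Let $D_k$ be the closed set of all families $(\lambda^h)_{h\in H}$ of dimension at most $k$.

**Lemma 3.2 (Normal Cone Lemma).** *Let $P$ be anchored.*

*(a) $\mathcal N_k=\operatorname{cone}\{\varphi_\lambda:\lambda\in D_k\text{ is tight}\}$.*

*(b) Suppose that $\operatorname{dist}(\varphi_\lambda,\mathcal N_k)=O(\operatorname{dist}(\lambda,D_k))$ for all tight $\lambda$. Then $kR(P)$ coincides near $z^*$ with $\{z\in\operatorname{aff}(P):\psi(z)\ge0\text{ for all }\psi\in\mathcal N_k\}$.*

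*Proof.* Let $\mathcal C$ be the set of functions $\varphi=\alpha x+cy-\beta\in\mathcal A$ for which some $\lambda\in D_k$ satisfies
$$\lambda^hG\le c,\qquad \alpha h+\lambda^hd(h)\ge\beta\qquad(h\in H).\tag{1}$$
Membership does not depend on the representative $(\alpha,c,\beta)$, since adding $\mu(Gy-d(x))$ corresponds to translating $\lambda$ by $\mu$.

Taking $\lambda=0$ shows that $\mathcal C$ contains the constant $1$ and each $y_j$. It also contains every cut valid for some $P^I(M)$. Indeed, the linear program $\min\{cy: MGy=Md(h),\ y\ge0\}$ is feasible and has value at least $\beta-\alpha h$. An optimal dual solution $\nu^h$ gives $\lambda^h=\nu^hM$ satisfying (1). Consequently,
$$\{z\in\operatorname{aff}(P):\varphi(z)\ge0\text{ for all }\varphi\in\mathcal C\}\subseteq kR(P).\tag{2}$$
For $\varphi\in\mathcal C$, $h\in H$ and $(h,y)\in P$, we have a decomposition into nonnegative terms:
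$$\varphi(h,y)=\sum_j(c_j-\lambda^hg_j)y_j+\big(\alpha h+\lambda^hd(h)-\beta\big).\tag{3}$$

*The set $\operatorname{cone}\mathcal C$ is closed.* Take a convergent sequence in $\mathcal C$, with convergent representatives. Applying (3) at $\hat y^h$ bounds $c-\lambda^hG$. As $G$ has full row rank, the multipliers are bounded, and a subsequence converges in $D_k$. Thus $\mathcal C$ is closed.

By condition 2, the points of $P$ with $x\in H$ affinely span $\operatorname{aff}(P)$. Let $\bar z$ be a relative interior point of their convex hull. By (3), all members of $\mathcal C$ are nonnegative on a fixed neighbourhood of $\bar z$ in $\operatorname{aff}(P)$. So nonzero members are positive at $\bar z$, and $\{\varphi\in\mathcal C:\varphi(\bar z)=1\}$ is compact. Its convex hull is compact, avoids $0$ and generates $\operatorname{cone}\mathcal C$. This cone is therefore closed.

*Every $\psi\in\mathcal A$ that is nonnegative on $kR(P)$ lies in $\operatorname{cone}\mathcal C$.* Otherwise some linear functional on $\mathcal A$ is nonnegative on $\mathcal C$ and negative at $\psi$. After adding a small multiple of evaluation at $\bar z$, we may assume it is positive at the constant $1$. It is then a positive multiple of evaluation at some $z\in\operatorname{aff}(P)$. By (2) we have $z\in kR(P)$, which contradicts $\psi(z)<0$.

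*Proof of (a).* One inclusion is Lemma 3.1. For the other, write $\psi\in\mathcal N_k$ as a finite sum of members of $\mathcal C$. Each summand $\varphi$ is nonnegative at every $(h,y^h)$, and $\psi(z^*)=0$, so $\varphi$ vanishes at all these points. By (3), $c_j=\lambda^hg_j$ for $h\in H_j$, and $\lambda^hd(h)=\beta-\alpha h$. Thus $\lambda$ is tight and $\varphi=\varphi_\lambda$.

*Proof of (b).* Let $\varphi\in\mathcal C$ have multipliers $\lambda\in D_k$, and put $\delta=\varphi(z^*)\ge0$. By (3), the equations
$$c_j=\lambda^hg_j\quad(h\in H_j),\qquad \alpha h+\lambda^hd(h)=\beta\quad(h\in H)$$
hold up to $O(\delta)$. Together with (1), these equations define a polyhedral cone in the variables $(\alpha,c,\beta,\lambda)$. Its points are the tight families with their cuts.

The distance to a nonempty polyhedron is at most a constant times the largest constraint violation [Hof52]. So there is a tight $\lambda'$ with $\|\lambda-\lambda'\|+\|\varphi-\varphi_{\lambda'}\|=O(\delta)$. The hypothesis then gives $\psi\in\mathcal N_k$ with $\|\varphi-\psi\|=O(\delta)$. If $z$ satisfies all inequalities in $\mathcal N_k$, then
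$$\varphi(z)\ge(\varphi-\psi)(z)\ge\delta-C\delta\|z-z^*\|,$$
where $C>0$ does not depend on $\varphi$. For $\|z-z^*\|\le1/C$, (2) gives $z\in kR(P)$. The reverse inclusion is immediate. □

**Observation 3.3.** Add to an anchored set the equation $y_0+\sum_jy_j=T$, with a new variable $y_0\ge0$ and a large rational $T$. The set remains anchored, and column $0$ is active everywhere. By (T1), the multiplier of the new row does not depend on $h$, so it can be translated to zero. Hence the tight families, their dimensions and the cones $\mathcal N_k$ are unchanged. If $A$ has full column rank, the new linear relaxation is bounded.

## 4 A Closure That Is Not a Polyhedron

We prove Theorem 1.1 with a set in which dimension at most $k$ forces two vectors in the plane to be parallel. Let $m=k\ge2$. We use the coordinates $s_i=2x_i-1$ and identify $H$ with $\{\pm1\}^m$.

The rows form a block $\mathbb R^2$ and a block $\mathbb R^{m-1}$ indexed by $2,\dots,m$. Set
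$$d=(2s_1+s_2,\ 2s_1-s_2;\ \omega_2,\dots,\omega_m),\qquad \omega_i=6s_i+[i<m]\,s_{i+1}-[i>2]\,s_{i-1}.$$
The $2m+4$ columns are as follows.

| Type | Column | Active where |
|---|---|---|
| A | $(-e_l;\,0)$, $l=1,2$ | $s_1=-1$ |
| B | $(0;\,\pm e_i)$, $i=2,\dots,m$ | $s_i=\pm1$ |
| C | $(e_l;\,\pm e_2)$, $l=1,2$ | $s_1=1$ and $s_2=\pm1$ |

These columns positively span $\mathbb R^{m+1}$. We now define anchors with the listed supports. If $s_1=-1$, give the type A columns weights $2-s_2$ and $2+s_2$. If $s_1=1$, give the active type C columns weights $2+s_2$ and $2-s_2$. In both cases, give the active type B column with index $i$ the weight $s_i\omega_i-4[i=2,\ s_1=1]$, which is at least $1$. The weighted columns sum to $d$, so $P$ is anchored.

**Lemma 4.1.** *Up to translation, the tight families are*
$$\lambda^s=\big([s_1=1]\,a^{s_2};\ ts_2,\dots,ts_m\big),$$
*where $a^+,a^-\in\mathbb R^2_+$ and $t\ge0$ satisfy*
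$$\|a^+-a^-\|_\infty\le2t,\qquad 3a^+_1+a^+_2=a^-_1+3a^-_2.\tag{4}$$
*Such a family has dimension at most $m$ if and only if $a^+$ and $a^-$ are linearly dependent.*

*Proof.* After a translation, (T1) for type A says that the first block of $\lambda^s$ is nonnegative and vanishes when $s_1=-1$. For type B it says that entry $i$ of the second block is $t_is_i$ with $t_i\ge0$. For type C it then says that, when $s_1=1$, the first block is a vector $a^{s_2}$ depending only on $s_2$, and that $\|a^+-a^-\|_\infty\le2t_2$. Now
$$\lambda^sd=[s_1=1]\big((2+s_2)a^{s_2}_1+(2-s_2)a^{s_2}_2\big)+6\sum_{i=2}^mt_i+\sum_{i=2}^{m-1}(t_i-t_{i+1})s_is_{i+1}.$$
In the multilinear expansion, the coefficient of $s_1s_2$ is $(3a_1^++a_2^+-a_1^--3a_2^-)/4$. Hence (T2) holds exactly when the equation in (4) holds and all $t_i$ have a common value $t$.

If $t>0$, the dimension is $m-1+\operatorname{rank}(a^+,a^-)$. If $t=0$, then $a^+=a^-$ and the dimension is at most $1$. □

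**Theorem 1.1 (restated).** *For this set, $mR(P)$ is not a polyhedron.*

*Proof.* Index the entries of $c$ by their columns. For a tight family,
$$a_l^\pm=c_{(e_l;\pm e_2)}+c_{(-e_l;0)}-c_{(0;\pm e_2)}.$$
The same combination of the columns is zero. So the right side is unchanged when $c$ is replaced by $c+\mu G$, and it defines a linear map $\mathcal A\to\mathbb R^4$.

The nonnegative dependent pairs that satisfy the equation in (4) are the nonnegative multiples of
$$a^+=(3-2\kappa)(\kappa,1-\kappa),\qquad a^-=(1+2\kappa)(\kappa,1-\kappa),\qquad 0\le\kappa\le1.$$
Each of them occurs in a tight family, by taking $t$ large. For the displayed pair, the four entries sum to $4$, while $a_1^-+a_2^-=1+2\kappa$ and $a_1^-=\kappa+2\kappa^2$. By Lemmas 3.2(a) and 4.1, a linear image of $\mathcal N_m$ is therefore
$$\operatorname{cone}\{(1,\kappa,\kappa^2):0\le\kappa\le1\}.$$
This cone has infinitely many extreme rays. □

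The conclusion also holds if only rational matrices $M$ are allowed. The normal cone can then only shrink, and its image still contains the rays with rational $\kappa$.

## 5 Two-Row Closures Versus Nonnegative Polynomials

For Theorem 1.3 we build a set whose rows come in $N+1$ pairs. The only tight 2-row cuts will aggregate these pairs with weights $u(\kappa)=(1,\kappa,\dots,\kappa^N)$. The idea comes from the normal form for four subspaces of a vector space [GP70], with $\kappa$ playing the role of a cross-ratio.

Let $m=2$. The rows form two blocks $\mathbb R^{N+1}$, each indexed by $0,\dots,N$. Let $\eta$ range over the coefficient vectors of the polynomials in $F$ and of $1-\kappa^i$ for $1\le i\le N$. The columns are as follows.

| Type | Column | Active at |
|---|---|---|
| A | $(-e_i;\,0)$, $0\le i\le N$ | $00,\ 01$ |
| B | $(0;\,-e_i)$, $0\le i\le N$ | $00,\ 10$ |
| C | $(e_i;\,e_i)$, $0\le i\le N$ | $10,\ 11$ |
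| D | $(e_{i+1};\,3e_i)$, $0\le i<N$ | $01,\ 11$ |
| E | $(-\eta;\,0)$ and $(0;\,-\eta)$ | $00$ |

Define $\Delta\in\mathbb Q^n$ to be $2$ on column $\mathrm C_0$, $-1$ on column $\mathrm D_0$, zero on the other columns of types C and D, and $1$ on type E. On types A and B, give it the unique values for which $G\Delta=0$.

Each column of types A to D is active at one of $00,11$ and at one of $10,01$. We can therefore choose rational $y^h\ge0$, with exactly the listed supports, such that
$$y^{00}+y^{11}-y^{10}-y^{01}=\Delta .$$
Since $G\Delta=0$, the map $h\mapsto Gy^h$ extends to an affine map $d$. This defines $P$. The columns positively span $\mathbb R^{2N+2}$, so $P$ is anchored.

The columns of types A and B form a basis. Thus $x$ and the variables of types C, D and E are free coordinates on $\operatorname{aff}(P)$. With the convention $y_{\mathrm D_N}=0$, each form $y_{\mathrm C_i}+2y_{\mathrm D_i}$ vanishes on $\Delta$. Its values at the anchors are therefore given by an affine function $\ell_i(h)$. For $z=(x,y)$ put
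$$\pi_z(\kappa)=\sum_{i=0}^N\big(y_{\mathrm C_i}+2y_{\mathrm D_i}-\ell_i(x)\big)\kappa^i .$$
This map is affine and surjective, and $\pi_{z^*}=0$. Write $\psi_\kappa\in\mathcal A$ for the function $z\mapsto\pi_z(\kappa)$.

Consider a family satisfying (T1), translated so that $\lambda^{00}=0$. Types A to D force
$$\lambda^{11}=(v;w),\quad\lambda^{10}=(v+w;0),\quad\lambda^{01}=(0;q),\qquad 3q_i=v_{i+1}+3w_i\quad(i<N),\tag{5}$$
with $v,w,q\ge0$. The vector $c$ equals $v_i+w_i$ on $\mathrm C_i$ and $3q_i$ on $\mathrm D_i$, and is zero elsewhere. Condition (T2) is equivalent to $c\Delta=0$, that is, to
$$w_0=2v_0-v_1.\tag{6}$$

**Lemma 5.1.** *If $\kappa\in S$, then $\psi_\kappa\in\mathcal N_2$.*

*Proof.* Put $u=u(\kappa)$, $v=u$, $w=(2-\kappa)u$ and $q=\frac23(3-\kappa)u$. These vectors are nonnegative and satisfy (5) and (6). The remaining requirements of (T1) are $q_i\le v_i+w_i$ for type C, $v_{i+1}+w_{i+1}\le3q_i$ for type D, and $\eta u\ge0$ for type E. All hold because $\kappa\in S$. The family lies in the span of $(u;0)$ and $(0;u)$, and its cut is $(3-\kappa)\psi_\kappa$. Apply Lemma 3.1. □

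**Lemma 5.2.** *The cut of any tight family $\lambda$ is within $O(\operatorname{dist}(\lambda,D_2))$ of a nonnegative multiple of some $\psi_\kappa$ with $\kappa\in S$.*

*Proof.* Write $\lambda$ as in (5). By type E, every entry of $v$ lies in $[0,v_0]$, and likewise for $w$ and $q$. If $v_0=0$, then (5) and (6) give $v=w=q=0$, and the claim is trivial.

Otherwise, scale so that $v_0=1$ and put $\kappa=v_1\in[0,1]$. Then $w_0=2-\kappa$ and $q_0=2-2\kappa/3$ lie in $[1,2]$. So $\lambda$ is bounded, and so is $\varepsilon=\operatorname{dist}(\lambda,D_2)$.

All $3\times3$ minors of the matrix with rows $\lambda^{10},\lambda^{11},\lambda^{01}$ are $O(\varepsilon)$. Use column $0$ of both blocks, together with column $i\ge1$ of the first or the second block. Up to sign, the two minors are
$$q_0(w_0v_i-w_i)\quad(i\le N),\qquad \tfrac13(1+w_0)(w_0v_{i+1}-\kappa w_i)\quad(i<N).$$
Hence $w_i=w_0v_i+O(\varepsilon)$ and $v_{i+1}=\kappa v_i+O(\varepsilon)$. It follows that
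$$v=u(\kappa)+O(\varepsilon),\qquad w=(2-\kappa)u(\kappa)+O(\varepsilon),\qquad\varphi_\lambda=(3-\kappa)\psi_\kappa+O(\varepsilon).$$
Type E gives $\eta v\ge0$, so $f(\kappa)\ge-O(\varepsilon)$ for every $f\in F$.

It remains to show that, on $[0,1]$, the distance to $S$ is at most a constant times the largest violation of the inequalities $f\ge0$. Suppose not, and take points $\kappa_n\in[0,1]\setminus S$ for which the ratio of violation to distance tends to zero. Along a subsequence, $\kappa_n$ converges to some $\bar\kappa\in S$, and one $f\in F$ is negative at every $\kappa_n$. Then $f(\bar\kappa)=0$ and $f(\kappa_n)/(\kappa_n-\bar\kappa)\to0$. So $\bar\kappa$ is a multiple root of $f$, a contradiction. □

**Theorem 1.3 (restated).** *Near $z^*$, the closure $2R(P)$ equals $\{z\in\operatorname{aff}(P):\pi_z\ge0\text{ on }S\}$.*

*Proof.* Lemmas 3.2(a), 5.1 and 5.2 give $\mathcal N_2=\operatorname{cone}\{\psi_\kappa:\kappa\in S\}$. Lemma 5.2 also verifies the hypothesis of Lemma 3.2(b). □

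*Proof of Corollary 1.4.* Let $f$ be the minimal polynomial of $\theta$, and let $[\kappa_1,\kappa_2]$ be a rational interval whose only root of $f$ is $\theta$. Take $F=\{f,-f,\kappa-\kappa_1,\kappa_2-\kappa\}$ and $N=\deg f$, so that $S=\{\theta\}$. Near $z^*$, the closure is the halfspace $\psi_\theta\ge0$ of $\operatorname{aff}(P)$, so this inequality defines a facet. In the free coordinates, $y_{\mathrm C_0}$ and $y_{\mathrm C_1}$ have coefficients $1$ and $\theta$. □

## 6 Multi-Row Closures Versus Rank Constraints

To prove Theorem 1.5, we first encode a matrix $X$ by a family of multipliers whose dimension records the rank of $X$. We then choose columns for which these are the only tight families, up to translation and scaling. Again we use $s_i=2x_i-1$ and identify $H$ with $\{\pm1\}^m$.

Let $o=(-1,\dots,-1)$, and let $Z$ consist of $o$ and its $m$ neighbours. Exactly one vertex of $Z$ has $s_1=1$. The bounds on $p$ and $\tau$ therefore allow us to choose distinct vertices $\sigma^1,\dots,\sigma^{p+\tau}\notin Z$, the first $p$ of which have first coordinate $1$. For a $p\times q$ matrix $X$ with rows $X_i$, define
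$$U_X(s)=\Big([s_1=1]\,X,\ \ \sum_{i=1}^p[s=\sigma^i]\,X_i,\ \ \big([s=\sigma^{p+l}]\big)_{l=1}^\tau\Big)\in\mathbb R^Q,\qquad Q=pq+q+\tau,$$
and put $\lambda_X^s=(s;U_X(s))$.

**Lemma 6.1.** *The family $\lambda_X$ has dimension $m+\tau+\operatorname{rank}X$.*

*Proof.* The dimension equals that of the span of the coordinates of $\lambda_X^s$, viewed as functions of $s$ modulo constants. The coordinates of $s$ and of the first part of $U_X$ span the affine functions, and contribute $m$. The second and third parts span spaces of dimensions $\operatorname{rank}X$ and $\tau$, with disjoint supports. They vanish on the affine basis $Z$, so no nonzero combination of them is affine. □

An *edge inequality* for a map $U:H\to\mathbb R^Q$ has the form
$$\eta\,(U(s)-U(s'))\ge\beta,\qquad s\text{ and }s'\text{ adjacent}.\tag{7}$$

**Lemma 6.2.** *There is a finite system of rational edge inequalities whose solutions with $U(o)=0$ are exactly the maps $U_X$ with $X\in\mathcal X$.*

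*Proof.* Impose the following conditions, writing each equation as two inequalities.

- The first part of $U$ is constant along edges in directions $2,\dots,m$.
- The second part is constant along edges of the facet $s_1=-1$.
- Along every edge, the third part changes as $([s=\sigma^{p+l}])_l$ does.
- Along every edge from $s_1=-1$ to $s_1=1$, the increment $X$ of the first part lies in $\mathcal X$. The increment of the second part is $X_i$ if the edge ends at $\sigma^i$ with $i\le p$, and zero otherwise.

Each $U_X$ with $X\in\mathcal X$ satisfies these conditions. Conversely, the first condition makes $X$ the same on all edges in direction $1$. Together with $U(o)=0$, the conditions then give $U=U_X$. □

We now define $P$, with rows $\mathbb R^m\times\mathbb R^Q$. Let $\Gamma$ bound $\|U_X(s)\|_\infty$ for all $X\in\mathcal X$ and $s\in H$. Choose a positive integer $L\ge\Gamma$ with $2L\ge|\beta|+2\Gamma\|\eta\|_1$ for every inequality (7) of the system. The columns are as follows.

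| Type | Column | Active at |
|---|---|---|
| A | $(\pm e_i;\,0)$, $1\le i\le m$ | all $s$ with $s_i=\pm1$ |
| B | $(Ls;\,\pm e_l)$, $s\in H$, $1\le l\le Q$ | $s$ only |
| C | $\big(L(s-s_ie_i)-\frac\beta2s_ie_i;\ \eta\big)$ for each inequality (7), where $s$ and $s'$ differ in coordinate $i$ | $s$ only |

With $s_0=s_{m+1}=0$ and a large integer $L'$, set
$$d=\big((L's_i+s_{i+1}-s_{i-1})_{i=1}^m;\ 0\big).$$
To define the anchor at $s$, give each active type C column weight $1$. Give the active type B columns positive weights that cancel the second block. If $L'$ is large enough, what remains of the first block of $d$ has the strict sign pattern $s$. It is then a positive combination of the active type A columns. Types A and B positively span $\mathbb R^{m+Q}$, so $P$ is anchored.

**Lemma 6.3.** *Up to translation, the tight families are $0$ and $t\lambda_X$ with $t>0$ and $X\in\mathcal X$.*

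*Proof.* Let $\lambda^s=(w^s;u^s)$ be tight. By type A, we may translate so that $w_i^s=t_is_i$ with $t_i\ge0$, and $u^o=0$. Then
$$\lambda^sd=L'\sum_it_i+\sum_{i<m}(t_i-t_{i+1})s_is_{i+1},$$
so (T2) gives all $t_i$ a common value $t$. If $t=0$, type B makes $u^s$ constant, and hence zero. If $t>0$, comparing $s$ with $s'$ on a type C column gives $\eta(u^s-u^{s'})\ge t\beta$. By Lemma 6.2, $\lambda=t\lambda_X$ for some $X\in\mathcal X$.

Conversely, let $X\in\mathcal X$. The family $\lambda_X$ satisfies (T2), and it satisfies (T1) for type A. Let $g$ be a column of type B or C that is active at $s$, and let $s''\ne s$. We check that $(\lambda_X^s-\lambda_X^{s''})g\ge0$.

- For type B, this difference is at least $2L-2\Gamma\ge0$.
- For type C with $s''=s'$, it is the slack of (7).
- For type C with $s''\ne s'$, the vertices $s$ and $s''$ differ in a coordinate other than $i$. The difference is then at least $2L-|\beta|-2\Gamma\|\eta\|_1\ge0$. □

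**Theorem 1.5 (restated).** *There is an injective linear map $\Phi:\mathbb R\times\mathbb R^{p\times q}\to\mathcal A$ such that $\mathcal N_{m+\tau+\rho}=\operatorname{cone}\{\Phi(1,X):X\in\mathcal X,\ \operatorname{rank}X\le\rho\}$ for all $\rho\ge0$. The set $P$ can be taken bounded, and it can be built in time polynomial in $2^m$ and the description size of $\mathcal X$.*

*Proof.* Let $\lambda(t,X)$ be the linear map with $\lambda(1,X)=\lambda_X$. For each column $j$, the number $c_j=\lambda(t,X)^sg_j$ is the same for all $s\in H_j$. Put $\Phi(t,X)=cy-L'mt$. For $X\in\mathcal X$, the function $\Phi(1,X)$ is the cut of $\lambda_X$. The formula for the normal cone now follows from Lemmas 3.2(a), 6.1 and 6.3.

If $\Phi(t,X)=0$ in $\mathcal A$, then $c=\mu G$ for some $\mu$. The columns active at any $s$ span $\mathbb R^{m+Q}$, so $\lambda(t,X)^s=\mu$ for all $s$. This forces $t=0$ and $X=0$.

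As a function of $s$, the first block of $d$ is given by $L'I$ plus a skew-symmetric matrix. Hence $A$ has full column rank, and Observation 3.3 makes $P$ bounded. The numbers of rows and columns are polynomial in $2^m$ and the description size of $\mathcal X$. The bound $\Gamma$ is found by linear programming, and the remaining data follow by elementary arithmetic. □

### 6.1 Semidefinite Representations

We use the following theorem of Scheiderer [Sch18]: for every semialgebraic set $S$ of dimension at least two, there is a polynomial map $f$ such that the closed convex hull of $f(S)$ is not a spectrahedral shadow. We also use the standard facts, recalled in [Sch18], that spectrahedral shadows are preserved by affine images and preimages, finite intersections, conic hulls and duality.

*Proof of Corollary 1.6.* Let $u(\kappa)$ be the vector of all monomials of degree at most $N$ in $\kappa=(\kappa_1,\kappa_2)$. Every polynomial map on $\mathbb R^2$ is a linear image of $u$ for large $N$. So we can choose $N\ge1$ such that the compact set $K=\operatorname{conv}u([0,1]^2)$ is not a spectrahedral shadow.

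Consider matrices with rows $0,1,2$ and with columns indexed by the exponents $\gamma\in\mathbb Z_+^2$, $|\gamma|\le N$. Define $\mathcal X$ by
$$0\le X\le1,\qquad X_{0,0}=1,\qquad X_{i,\gamma}=X_{0,\gamma+e_i}\quad(i=1,2,\ |\gamma|<N).$$
Its members of rank at most one are exactly the matrices with rows $u(\kappa),\kappa_1u(\kappa),\kappa_2u(\kappa)$, for $\kappa\in[0,1]^2$.

Apply Theorem 1.5 with $m=p=3$, $\tau=0$ and $\rho=1$. Then $K$ is a projection of $\{X:\Phi(1,X)\in\mathcal N_4\}$. If $4R(P)$ were a spectrahedral shadow, then $\mathcal N_4$ and $K$ would be too. □

### 6.2 Hardness

The problem ETR-INV asks whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution $\xi\in[\frac12,2]^\nu$. It is $\exists\mathbb R$-complete [AAM18, Theorem 7].

*Proof of Corollary 1.7.* We start with the usual rank-one lifting. Let $\mathcal Y$ be the polytope of matrices $(Y_{ij})_{0\le i,j\le\nu}$ that satisfy
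$$Y_{00}=1,\qquad \tfrac12\le Y_{0i}=Y_{i0}\le2,\qquad 0\le Y_{ij}\le4,$$
together with the given equations, with $\xi_i$ replaced by $Y_{0i}$ and $\xi_i\xi_j$ by $Y_{ij}$. The instance is solvable if and only if $\mathcal Y$ contains a matrix of rank one.

Put $R=4(\nu+1)^2$. Let $\mathcal X$ consist of the block diagonal matrices $\operatorname{diag}(Y,\theta,1-\theta)$ with
$$0\le\theta\le1,\qquad Y_{00}=1,\qquad|Y_{ij}|\le R,\qquad\langle\eta,Y\rangle\ge\beta-T(1-\theta),$$
where $\langle\eta,Y\rangle\ge\beta$ ranges over the inequalities of $\mathcal Y$. Choose $T$, of polynomial size, so that these last constraints are redundant for $\theta\le\frac12$. A member of $\mathcal X$ has rank at most two exactly when $\theta\in\{0,1\}$ and $\operatorname{rank}Y=1$. Let $K$ be the convex hull of these members.

Write $E_{ij}$ for the matrix units, and put $X^0=\operatorname{diag}(E_{00},\frac12,\frac12)\in\mathcal X$. We claim that $X^0\in K$ if and only if the instance is solvable. If $X^0\in K$, then some member of rank two has $\theta=1$, so $\mathcal Y$ contains a matrix of rank one.

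Conversely, let $Y\in\mathcal Y$ have rank one, so that $\operatorname{diag}(Y,1,0)\in K$. The entries of $Y-E_{00}$ have absolute sum at most $R$. Hence $2E_{00}-Y$ is a convex combination of the matrices $E_{00}\pm RE_{ij}$ with $(i,j)\ne(0,0)$. Such a matrix has rank one if $i=0$ or $j=0$. Otherwise it is the average of the two rank-one matrices
$$(e_0+\epsilon e_i)(e_0\pm\epsilon Re_j)^{\mathsf T},\qquad\epsilon\in\{1,-1\},$$
whose entries are bounded by $R$. Thus $\operatorname{diag}(2E_{00}-Y,0,1)\in K$, and averaging gives $X^0\in K$.

Apply Theorem 1.5 with $p=q=\nu+3$, $\tau=0$, $\rho=2$ and the least $m$ with $2^{m-1}>p$. Then $2^m\le4p$, so the construction takes polynomial time. By Lemma 3.1, $\Phi(1,X^0)\ge0$ is an $m$-branch split cut of the required kind. It is tight at $z^*$, so it is valid for the $(m+2)$-row closure exactly when it lies in $\mathcal N_{m+2}$. As $\Phi$ is injective, this happens exactly when $X^0\in K$. □

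## 7 The Range of Polyhedrality

It remains to combine the examples with the case of many rows. We use two classical results. By Meyer [Mey74], $\operatorname{conv}(P^I)$ is a rational polyhedron, and it has the same recession cone as $P$ if it is nonempty. By Doignon [Doi73], a finite family of convex sets in $\mathbb R^m$ with no common integer point has a subfamily of at most $2^m$ sets with the same property.

**Lemma 7.1.** *If $k\ge2^m-1$, then $kR(P)=\operatorname{conv}(P^I)$.*

*Proof.* Assume $P\ne\emptyset$. The hull is described by rational inequalities $\alpha x+cy\ge\beta$ whose left sides are bounded below on $P$; if the hull is empty, use $0\ge1$. Fix one of them. Linear programming duality gives $\lambda^0$ with $\lambda^0A=\alpha$ and $\lambda^0G\le c$.

Write $\{\lambda:\lambda G\le c\}=\operatorname{conv}V+\operatorname{cone}W$ with $V$ and $W$ finite and rational. Scale each $\omega\in W$ so that $\omega A$ and $\omega b$ are integral. Put $T=\max\{0,\beta-\lambda^0b\}$ and $\Lambda=V\cup(\lambda^0+TW)$.

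Let $x\in\mathbb Z^m$. If $Gy=d(x)$ has a solution $y\ge0$, duality gives $\lambda\in V$ with $\alpha x+\lambda d(x)\ge\beta$. Otherwise Farkas' lemma gives $\omega\in W$ with $\omega d(x)\ge1$, and
$$\alpha x+(\lambda^0+T\omega)d(x)\ge\lambda^0b+T\ge\beta .$$
So the convex sets $\{x:\alpha x+\lambda d(x)<\beta\}$, $\lambda\in\Lambda$, have no common integer point. By Doignon's theorem, at most $2^m$ of the multipliers suffice. They have dimension at most $2^m-1$, and Lemma 2.1 applies. □

**Theorem 1.2 (restated).** *For $m,k\ge2$, the closure $kR(P)$ is a polyhedron for all rational sets with $m$ integer variables if and only if $k\ge2^m-1$.*

*Proof.* Lemma 7.1 covers $k\ge2^m-1$.

If $2\le k\le m$, take the set of Theorem 1.1 and add $m-k$ integer variables that appear in no equation. The new closure is $\mathbb R^{m-k}\times kR(P)$, which is not a polyhedron.

If $m<k\le2^m-2$, then $m\ge3$. Apply Theorem 1.5 with $p=q=2$, $\rho=1$, $\tau=k-m-1$ and
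$$\mathcal X=\left\{\begin{pmatrix}1&\xi\\ \xi&\zeta\end{pmatrix}:0\le\xi,\zeta\le1\right\}.$$
The members of rank one are those with $\zeta=\xi^2$. So $\mathcal N_k$ is a cone over an arc of a parabola, and $kR(P)$ is not a polyhedron. □
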